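# Torn Writes Stabilize Asynchronous Dual Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

PASSCoDe runs stochastic dual coordinate descent on many threads that share one primal vector. The vector is changed one entry at a time, so threads see updates that are only partly written. Existing analyses count this tearing as an error. We ask whether it can help, and show that it can raise the tolerable delay by a factor of the order of the dimension.

Let $H$ be the second-moment matrix of the normalized instances. If the whole vector is refreshed at memoryless times with mean spacing $\tau$, the stability threshold is $\tau\asymp1/\lambda_{\max}(H)$. If its entries are refreshed independently at the same rate, the unmodified algorithm keeps the serial rate whenever $\tau\max_kH_{kk}$ is bounded below $1/2$. On every data set with $d$ equally scaled features, the threshold then lies between $d/2$ and $d+1$, however correlated the features are. For bounded delays we give a frequency-domain condition on the delay law that yields the same gain, and show that uniform delays do not yield it. Finally, a fixed loop order gives linear speedup with about $\sqrt{s}$ threads, up to a logarithm, on any data with $s$ nonzeros per instance.

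## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^d$ be nonzero instances and let $\ell_i:\mathbb R\to\mathbb R$ be convex losses. The problem $\min_w\frac12\|w\|^2+\sum_i\ell_i(w^Tx_i)$ has the dual

$$
\min_{\alpha\in\mathbb R^n}D(\alpha):=\tfrac12\|w(\alpha)\|^2+\sum_{i=1}^n\psi_i(\alpha_i),\qquad w(\alpha)=\sum_i\alpha_ix_i,\quad \psi_i(a)=\ell_i^*(-a). \tag{1}
$$

Stochastic dual coordinate descent (DCD) minimizes $D$ along one random coordinate at a time while storing $w(\alpha)$. Hsieh, Yu and Dhillon (2015) parallelize it by letting all threads read the stored vector and add to its entries atomically. They call the method PASSCoDe-Atomic.

They point out an unusual feature of this method. One coordinate update changes many entries of $w$, and another thread may see only some of the changes. The vector it reads need not equal $w(\alpha)$ for any $\alpha$. We say that such an update is *torn*. Their analysis handles tearing by taking a maximum over all subsets of the features.

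The resulting limit on the delay is governed by correlation in the data. Define

$$
H=\frac1n\sum_{i=1}^n\frac{x_ix_i^T}{\|x_i\|^2},\qquad \mu=\lambda_{\max}(H).
$$

Since $\operatorname{tr}H=1$, we have $1/d\le\mu\le1$. The guarantees we know that hold for full steps, uniformly over the losses, all require a delay of $O(1/\mu)$. On strongly correlated data this is a constant.

This paper asks: **is tearing only a source of error, or can it make the algorithm more stable than consistent reads would?**

It can. Suppose, for example, that all entries of the data lie in $[1,2]$, so that $\mu\ge1/4$ and $H_{kk}\le4/d$. If the shared vector is refreshed as a whole, on average every five updates, ridge regression can diverge. If its entries are refreshed independently, on average every $d/16$ updates, the algorithm keeps the serial rate.

The contributions are as follows.

- With independent memoryless refreshes, the tolerable delay depends on the largest *diagonal entry* of $H$ instead of its largest eigenvalue (Theorem 1). The steps are exact coordinate minimizations, and the hinge loss is covered.
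- We prove matching divergence results for torn and for consistent reads (Theorem 2). For equally scaled features, the torn threshold is $d/2$ to first order as $\mu\to0$.
- We extend the gain to bounded delays whose law satisfies a frequency-domain condition (Theorem 3).
- By splitting heavy features, every data set can tolerate a delay of order $\mathrm{nnz}/n$ at twice the work, where nnz is the total number of nonzeros. A fixed loop order realizes part of this gain with no memory conflicts (Theorem 4 and Corollaries 1 and 2).

**Table 1.** Results when $H_{kk}=1/d$ for all $k$. The timing models and the law $\nu_T$ are defined in Section 3.

| Timing | Linear convergence | Divergence on a ridge problem |
|---|---|---|
| Consistent refresh | $\tau<1/(2\mu)$ | $\tau>1/\mu+1/2$ |
| Torn refresh | $\tau<d/2$ | $\tau\ge(1+\mu)d/2+1$ |
| Independent delays, uniform on $\{1,\dots,T\}$ | | $T\ge5/\mu$ |
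| Independent delays with law $\nu_T$ | $T\le d/10$ | |
| Fixed order drawn from $\nu_T$ | $T\lesssim\sqrt{d/\log(nd)}$ | |

## 2 Related Work

**Asynchronous Coordinate Descent.** Liu and Wright (2015) and Avron, Druinsky and Gupta (2015) prove rates under inconsistent reads. Liu, Wright and Sridhar (2014) obtain linear speedup for a Kaczmarz method with delays of order $1/\mu$. Cheung, Cole and Tao (2021a,b) allow $O(\sqrt nL_{\max}/L_{\overline{\rm res}})$ overlapping updates and prove this tight in the worst case. For linear systems, Carson and Ma (2026) allow unit steps when $\sqrt{\rho\tau}+\rho\tau<1/2$, where $n\rho$ is the largest absolute row sum of the normalized matrix.

For the Gram matrix of unit instances, $L_{\overline{\rm res}}/L_{\max}\ge\sqrt n\mu$ and $\rho\ge\mu$. Both conditions therefore require a delay of $O(1/\mu)$. These results cover more schedules than ours. We identify schedules under which their common limit disappears.

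**Asynchronous Dual Coordinate Descent.** Hsieh et al. (2015) require $\tau^3M=O(\sqrt n)$, where their constant $M$ is at least $\sqrt n\mu$ for unit instances. Zhang and Hsieh (2016) report divergence with many threads and modify the algorithm to prevent it. Coleman (2026a,b) observes in experiments that inconsistent reads can be safer than snapshots when rows are sampled according to their residuals. Here sampling is uniform, and we compare schedules in which each entry has the same staleness law.

**Momentum and Distributed Delays.** Mitliagkas et al. (2016) showed that geometric staleness acts as momentum on the *mean* iterate. Spreading a delay over time is also known to stabilize linear differential equations (Bernard, Bélair and Mackey, 2001). On quadratic problems our two refresh schemes have identical mean iterates, so the separation between them comes from the fluctuations. Our proofs borrow the telescoping of function values used for the heavy-ball method (Ghadimi, Feyzmahdavian and Johansson, 2015). Theorem 3 is a stochastic relative of the criterion of Popov (1961).

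**Error Feedback.** The refresh recursion (3) is also the recursion of error feedback with random sparsification (Stich, Cordonnier and Jaggi, 2018). Qian et al. (2021) analyze dual coordinate methods with error feedback. For one node and unit instances, their bound multiplies the condition number by a factor of order $1+\tau\mu$. Theorem 1 has no such factor.

## 3 Algorithms

### 3.1 Asynchronous Stochastic Dual Coordinate Descent

Number the updates $j=0,1,\dots$, and start from $\alpha^0\in\operatorname{dom}D$. Write $w^j=w(\alpha^j)$, and let $\hat w^j$ be the vector seen by update $j$. We set $\hat w^{-1}=\hat w^0=w^0$.

> **Algorithm 1** (PASSCoDe-Atomic; Hsieh et al., 2015). Update $j$ does the following.
>
> 1. Draw $i=i(j)$ uniformly from $\{1,\dots,n\}$.
> 2. Add to $\alpha_i$ the minimizer $\delta$ of $\frac12\|\hat w^j+\delta x_i\|^2+\psi_i(\alpha^j_i+\delta)$.
> 3. Add $\delta x_i$ to the shared vector, with one atomic addition for each nonzero entry.

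As in the original analysis, step 2 uses the current value of $\alpha_i$. The indices are independent of each other and of the timing. We denote the increment and the unseen part of $w^j$ by

$$
\xi^j=w^{j+1}-w^j,\qquad m^j=w^j-\hat w^j. \tag{2}
$$

### 3.2 Three Timing Models

**Random Refresh.** Fix $\tau>1$ and partition the features into blocks. Before each update, every block is independently brought up to date with probability $1/\tau$. Thus

$$
\hat w^j=\hat w^{j-1}+B^j(w^j-\hat w^{j-1}), \tag{3}
$$

where $B^j$ is the diagonal indicator of the refreshed features. With a single block, $\hat w^j$ is always a true past iterate, and we speak of *consistent refresh*. With singleton blocks we speak of *torn refresh*. The age of each entry has the same law in both cases.

**Independent Delays.** The addition that update $t$ makes to feature $k$ is first seen by update $t+L_{t,k}$:

$$
\hat w^j_k=w^0_k+\sum_{t<j}\mathbf 1[L_{t,k}\le j-t]\,\xi^t_k. \tag{4}
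$$

The $L_{t,k}$ are independent copies of a variable $L\in\{1,\dots,T\}$. This model satisfies the bounded-delay assumption of Hsieh et al.

Our main example is the law $\nu_T$ of the smallest element of a uniformly random 6-element subset of $\{1,\dots,T\}$, for $T\ge6$. Its mean is $(T+1)/7$.

**Fixed Order.** Equation (4) holds with $L_{t,k}=L_k$. The $L_k$ are drawn once, independently from $\nu_T$, and never change.

### 3.3 Implementation Details

**Splitting Heavy Features.** Given $s\ge1$, replace each nonzero feature $k$ by $n_k=\lceil sH_{kk}\rceil$ copies, each scaled by $n_k^{-1/2}$. All inner products $x_i^Tx_l$ are preserved, so problem (1) is unchanged. The new diagonal entries of $H$ are at most $1/s$. Each instance gains at most $\sum_ksH_{kk}=s$ nonzeros.

**Realizing Random Refresh.** Recursion (3) does not require instantaneous reads. Give each update a time slot, and say that feature $k$ is *called* in slot $j$ if $B^j_{kk}=1$. Update $t$ writes $w_k$ at the first call after slot $t$. It reads $w_k$ just after the writes of the last call at or before slot $t$, or uses $w^0_k$ if there is no such call. Each update then makes one read and one addition per nonzero. In expectation, at most a fraction $1/\tau$ of its reads or additions fall in any one slot.

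**Realizing a Fixed Order.** Let update $t$ change $\alpha$ at time $t$. It reads and writes feature $k$ during the intervals

$$
\Big(t-\frac{L_k}2,\ t-\frac{L_k-1}2\Big)\qquad\text{and}\qquad\Big(t+\frac{L_k-1}2,\ t+\frac{L_k}2\Big), \tag{5}
$$

respectively. The read loop thus visits the features in decreasing order of $L_k$, and the write loop runs in the reverse order. The write of update $t$ precedes the read of update $j$ exactly when $j-t\ge L_k$, as (4) requires.

Each update lasts at most $T$ time units, so $T$ evenly staggered threads suffice. In the half-slot $(r/2,(r+1)/2)$, feature $k$ can be read only by update $(r+L_k)/2$ and written only by update $(r+1-L_k)/2$. Exactly one of these numbers is an integer. Hence no two threads access the same entry of $w$ in the same half-slot.

## 4 Convergence Analysis

The proofs of the lemma and the theorems are in the Appendix. Let $D^*=\min D$ and $\Delta_j=D(\alpha^j)-D^*$. For linear rates we use the quadratic-growth form of the usual error bound.

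**Assumption 1.** There is a constant $\kappa$ such that every $\alpha\in\operatorname{dom}D$ has a minimizer $\alpha^*$ of $D$ with
$$\sum_i\|x_i\|^2(\alpha_i-\alpha_i^*)^2\le\kappa\,(D(\alpha)-D^*).$$

For $(1/\gamma)$-smooth losses, $D$ is $\gamma$-strongly convex, and one can take $\kappa=2\max_i\|x_i\|^2/\gamma$. For the hinge loss, $D$ is a convex quadratic on a box, and such functions have quadratic growth (Wang and Lin, 2014; Beck and Shtern, 2017).

Put $N=n(1+\kappa)$. Serial DCD satisfies $E\Delta_j\le(1-\frac1{2N})^j\Delta_0$, by (9) and (10) below. By the *serial rate* we mean geometric decay with time constant $O(N)$.

### 4.1 Linear Convergence under Random Refresh

For $z\in\mathbb R$ and $a\in\operatorname{dom}\psi_i$, define

$$
\phi_i(z,a)=\max_\delta\Big\{\psi_i(a)-\psi_i(a+\delta)-z\delta-\tfrac12\|x_i\|^2\delta^2\Big\}, \tag{6}
$$

and let $\delta_i(z,a)$ be the maximizer. Set

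$$
F(v,\alpha)=\frac1n\sum_i\phi_i(x_i^Tv,\alpha_i),\qquad g(v,\alpha)=\frac1n\sum_i\delta_i(x_i^Tv,\alpha_i)\,x_i .
$$

A thread that reads $v$ predicts a mean decrease of $F$ in the objective, and its mean increment is $g$. Write $F_j=F(\hat w^j,\alpha^j)$, $g^j=g(\hat w^j,\alpha^j)$ and $\tilde g^j=g(\hat w^{j-1},\alpha^j)$, and put $F_{-1}=F_0$. Let $\langle v,v'\rangle_H=v^THv'$ and $\|v\|_H^2=\langle v,v\rangle_H$.

The true mean decrease is $F_j-\langle g^j,m^j\rangle$. Bounding the second term by Cauchy–Schwarz leads to the limit $1/\mu$. The next lemma makes most of that term telescope instead.

**Lemma 1.** *Let $\theta>1$ and $e^j=w^j-\hat w^{j-1}-\theta(\hat w^j-\hat w^{j-1})$. In every execution, and for every $\zeta\in\mathbb R^d$,*

$$
\langle g^j,m^j\rangle+(\theta-1)(F_j-F_{j-1})\le\langle g^j,e^j-\zeta\rangle+\langle\tilde g^j,\zeta\rangle+\frac{\|\zeta\|_H^2}{2(\theta-1)}. \tag{7}
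$$

Under (3) with $\theta=\tau$, the vector $e^j$ has conditional mean zero, and its blocks are conditionally independent. Only the diagonal blocks of $H$ then contribute to the right side.

**Theorem 1.** *Suppose Assumption 1 holds. Under random refresh, let $h$ be the largest eigenvalue of any diagonal block of $H$. If $\tau h<1/2$, then*

$$
E\Delta_j\le2\tau\Delta_0\Big(1+\frac{1-2\tau h}{4N+10\tau}\Big)^{-j}.
$$

*Moreover, $E\|\hat w^j-w^*\|^2$ is at most eight times the right side, where $w^*$ is the primal solution.*

Here $h=\mu$ for consistent refresh, and $h=\max_kH_{kk}$ for torn refresh. Away from the threshold, the time constant is $O(N+\tau)$, so the delay enters additively.

### 4.2 Sharpness

Let $w^\circ$ be a unit eigenvector of $H$ with eigenvalue $\mu$. Consider ridge regression with losses $\ell_i(z)=C(z-x_i^Tw^\circ)^2$, started from $\alpha^0=0$. It satisfies Assumption 1. We say that the algorithm *diverges* if, for all sufficiently large $C$,
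$$\limsup_{j\to\infty}\,(E\|w^j\|^2)^{1/j}>1.$$

**Theorem 2.** *Algorithm 1 diverges in each of the following cases.*

*(a) Torn refresh with $\tau\ge(1+\mu)d/2+1$, on any data with $H_{kk}=1/d$ for all $k$.*

*(b) Consistent refresh with $\tau>1/\mu+1/2$, on any data.*

*(c) Independent delays uniform on $\{1,\dots,T\}$ with $T\ge5/\mu$, on any data.*

Parts (a) and (b), with Theorem 1, determine the benefit of tearing. On each data set with equally scaled features and $\mu<1/2$, it multiplies the threshold by $\Theta(\mu d)$. Part (c) shows that independence across features is not enough. The shape of the delay law also matters.

### 4.3 Bounded Delays

From now on, $h=\max_kH_{kk}$. For a law of $L$ on $\{1,\dots,T\}$ and a parameter $\theta\in(1,T]$, define

$$
\lambda_u=P(L\ge u)-\theta P(L=u),\qquad A=\max_\omega\,2\sum_{u\ge1}\lambda_u\cos u\omega,\qquad V=\sum_{u\ge1}\frac{\lambda_u^2}{P(L\ge u)},
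$$

where $0/0=0$. The numbers $\lambda_u$ measure the departure from memorylessness: they would all vanish for a geometric law of mean $\theta$.

**Theorem 3.** *Suppose Assumption 1 holds, the delays are independent, and*

$$
A+2\sqrt{hV}+h\Big(\theta-1+\frac{EL-1}{\theta-1}\Big)\le\eta<1 .
$$

*Let $J=T+\lceil(4N+16T^2)/(1-\eta)\rceil$. Then for $j\ge T$,*

$$
E\Delta_j\le\frac{2T(N+T)}{1-\eta}\,\Delta_0\;2^{-\lfloor(j-T)/J\rfloor}. \tag{8}
$$

*For the law $\nu_T$, the condition holds with $\eta=0.95$ whenever $Th\le1/10$.*

The condition does not involve $\mu$. For fixed $\eta$ the time constant is $O(N+T^2)$, which is the serial rate when $T^2=O(N)$.

Splitting features gives $h\le1/s$ and leaves $N$ unchanged. This proves the following.

**Corollary 1.** *Split the features of any data set with $s=\mathrm{nnz}/n$, which at most doubles the number of nonzeros. Under Assumption 1, the time constant is $O(N+\tau)$ for torn refresh with $\tau\le s/4$. It is $O(N+T^2)$ for independent delays of law $\nu_T$ with $T\le s/10$.*

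### 4.4 A Fixed Loop Order

With a fixed order, the timing errors repeat from one update to the next. A polynomial gain remains.

**Theorem 4.** *Let $T\ge6$ and $0<\varepsilon<1$, and suppose that*
$$3200\,T^2h\log\big(2(n+7T)/\varepsilon\big)\le1.$$
*With probability at least $1-\varepsilon$ over $(L_k)$, bound (8) holds with $\eta=0.95$ for all starting points and all losses satisfying Assumption 1. The expectation in (8) is over the sampled indices only.*

**Corollary 2.** *Suppose every instance has at most $s$ nonzeros, and split the features with parameter $s$. Let $T\ge6$ satisfy $3200\,T^2\log(2(n+7T)/\varepsilon)\le s$. With probability at least $1-2\varepsilon$, timetable (5) on $T$ threads satisfies the conclusion of Theorem 4, and no thread makes more than $24s/T$ accesses to $w$ in a half-slot.*

*Proof.* After splitting, $h\le1/s$, so Theorem 4 applies. Each instance has at most $2s$ nonzeros, and $P(L=u)\le6/T$. The number of its features with $L_k=u$ is therefore binomial with mean at most $12s/T$. By Chernoff's bound, it exceeds $24s/T$ with probability at most $e^{-4s/T}$. There are at most $nT$ pairs $(i,u)$, and $nTe^{-4s/T}\le\varepsilon$. ∎

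The threads thus complete one update in every $O(s/T)$ units of access time, whatever the correlations in the data. We have not optimized the constants.

## 5 Conclusions

Partly written updates can make asynchronous dual coordinate descent much more stable. Independent tearing averages many past iterates into each inner product. For suitable delay laws, the error caused by this average telescopes. The remaining noise depends only on the diagonal of $H$, which can be made small on any data set.

The results assume timing that is independent of the sampled indices. The timetables of Section 3.3 also assume threads that keep pace with a clock. We report no experiments, and we do not claim that uncontrolled hardware produces a favorable delay law. Whether a fixed loop order can reach $T\asymp s$ remains open.

## Appendix A. Linear Convergence under Random Refresh

### A.1 Notation and Propositions

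Write $f_j=EF_j$ and $c_j=E\langle g^j,m^j\rangle$. Each iterate takes finitely many values, so all expectations are finite.

**Proposition 1.** *Let $R=\|x_i\|^2$, $\delta=\delta_i(z,a)$ and $\delta'=\delta_i(z',a)$. Then*

1. $\phi_i(z,a)\ge\frac R2\delta^2$;
2. $\phi_i(z,a)\ge\phi_i(z',a)+\delta'(z'-z)+\frac R2(\delta'-\delta)^2$;
3. $\phi_i(z,a+\delta)\le\phi_i(z,a)$.

*Proof.* Let $G$ be the function maximized in (6). It is $R$-strongly concave, so $G(\delta)\ge G(t)+\frac R2(t-\delta)^2$ for all $t$. Taking $t=0$ and $t=\delta'$ gives parts 1 and 2.

The function of $t$ that is maximized in $\phi_i(z,a+\delta)$ equals
$$G(\delta+t)-G(\delta)+R\delta t\le R\delta t-\tfrac R2t^2\le\tfrac R2\delta^2.$$
Part 3 now follows from part 1. ∎

Expanding (1) gives $\Delta_{j+1}-\Delta_j=-\phi_i(x_i^T\hat w^j,\alpha_i^j)+\langle\xi^j,m^j\rangle$, where $i=i(j)$. The mean of $\xi^j$ over $i(j)$ is $g^j$. Together with part 1 and Cauchy–Schwarz, this yields

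$$
E\Delta_{j+1}=E\Delta_j-f_j+c_j,\qquad E\|\xi^j\|^2\le2f_j,\qquad \langle g(v,\alpha),\zeta\rangle\le\sqrt{2F(v,\alpha)}\,\|\zeta\|_H. \tag{9}
$$

The next estimate adapts an argument of Shalev-Shwartz and Zhang (2013) to a stale vector.

**Proposition 2.** *Under Assumption 1,*

$$
\Delta_j\le2NF_j+\|m^j\|^2. \tag{10}
$$

*Proof.* Take $\alpha^*$ from Assumption 1, so that $w^*=w(\alpha^*)$. Substitute $\delta=t(\alpha_i^*-\alpha_i^j)$ in (6), with $t\in[0,1]$. Convexity of $\psi_i$ gives

$$
nF_j\ge t\Big[\sum_i\big(\psi_i(\alpha^j_i)-\psi_i(\alpha_i^*)\big)+\langle\hat w^j,w^j-w^*\rangle\Big]-\frac{t^2\kappa}2\Delta_j.
$$

The bracket equals $\Delta_j+\frac12\|w^j-w^*\|^2-\langle m^j,w^j-w^*\rangle$, which is at least $\Delta_j-\frac12\|m^j\|^2$. Now choose $t=1/(1+\kappa)$. ∎

### A.2 Proof of Lemma 1

Proposition 1(3) gives $F(\hat w^{j-1},\alpha^j)\le F_{j-1}$. For $j=0$ this holds by our conventions.

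Let $\delta_i$ and $\delta_i'$ be the steps at $\alpha^j$ computed from $\hat w^{j-1}$ and $\hat w^j$, respectively. Put $Q=\frac1n\sum_i\|x_i\|^2(\delta_i'-\delta_i)^2$. Averaging Proposition 1(2) over $i$ gives

$$
F_j-F_{j-1}\le-\langle g^j,\hat w^j-\hat w^{j-1}\rangle-Q/2.
$$

Since $e^j=m^j-(\theta-1)(\hat w^j-\hat w^{j-1})$, the left side of (7) is at most $\langle g^j,e^j\rangle-(\theta-1)Q/2$. The lemma follows because

$$
\langle g^j-\tilde g^j,\zeta\rangle\le\sqrt Q\,\|\zeta\|_H\le\frac{(\theta-1)Q}2+\frac{\|\zeta\|_H^2}{2(\theta-1)}.\qquad∎
$$

### A.3 Proof of Theorem 1

Let $y^j=w^j-\hat w^{j-1}$ and $U_j=E\|y^j\|^2$. Let $\Gamma$ be the block-diagonal part of $H$. Apply Lemma 1 with $\theta=\tau$ and $\zeta=e^j=(I-\tau B^j)y^j$.

The matrix $B^j$ is independent of $(y^j,\tilde g^j)$. Each diagonal entry of $I-\tau B^j$ has mean zero and variance $\tau-1$, and different blocks are independent. Hence $E\langle\tilde g^j,e^j\rangle=0$ and $E\|e^j\|_H^2=(\tau-1)E\|y^j\|_\Gamma^2$. Therefore

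$$
c_j\le(\tau-1)(f_{j-1}-f_j)+\tfrac h2U_j. \tag{11}
$$

Next, $y^{j+1}=m^j+\xi^j$ and $m^j=(I-B^j)y^j$. So (9) gives

$$
\tfrac12U_{j+1}\le\tfrac12(1-1/\tau)U_j+c_j+f_j. \tag{12}
$$

Put $\beta=\frac12+\tau h<1$, and define

$$
\Psi_j=E\Delta_j+\tfrac\beta2U_j+(1+\beta)(\tau-1)f_{j-1}.
$$

Add the first relation of (9), $\beta$ times (12), and $1+\beta$ times (11). The terms $c_j$ cancel. Since $\beta-(1+\beta)\tau h\ge1-\beta$, we obtain

$$
\Psi_{j+1}\le\Psi_j-(1-\beta)\Big(f_j+\frac{U_j}{2\tau}\Big). \tag{13}
$$

We now bound $\Psi_{j+1}$ by the same two quantities. We have $c_j=E\langle\xi^j,m^j\rangle\le f_j+\frac12U_j$. Thus (9) and (10) give $E\Delta_{j+1}\le2Nf_j+\frac32U_j$, and (12) gives $\frac12U_{j+1}\le U_j+2f_j$. It follows that

$$
\Psi_{j+1}\le(2N+2\tau)f_j+\tfrac52U_j\le(2N+5\tau)\Big(f_j+\frac{U_j}{2\tau}\Big).
$$

Combining this with (13) yields
$$\Big(1+\frac{1-2\tau h}{4N+10\tau}\Big)\Psi_{j+1}\le\Psi_j.$$

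At the start, $U_0=0$. Also $F_0\le\Delta_0$, by (9) with $c_0=0$. Hence $\Psi_0\le2\tau\Delta_0$, which proves the first claim. For the second, $\|w^j-w^*\|^2\le2\Delta_j$ implies $E\|\hat w^j-w^*\|^2\le4E\Delta_j+2U_j\le8\Psi_j$. ∎

## Appendix B. Proof of Theorem 2

Put $\gamma=1/(2C)$. The step is $\delta=(x_i^Tw^\circ-x_i^T\hat w^j-\gamma\alpha_i^j)/(\|x_i\|^2+\gamma)$. We first analyze this recursion at $\gamma=0$ and then pass to small positive $\gamma$.

Subtract $w^\circ$ from every $w^j$ and $\hat w^j$, which does not affect exponential growth. Then $w^0=-w^\circ$, and $w^j$ stays in the range of $H$. At $\gamma=0$, the increment $\xi^j$ has conditional mean $-H\hat w^j$ and conditional mean square $\|\hat w^j\|_H^2$. Write $W_j=E\|w^j\|^2$.

**Part (a).** Keep $y^j$ and $U_j$ from Appendix A.3, and define

$$
a_j=E\|\hat w^j\|_H^2,\qquad p_j=E\langle w^j,\hat w^j\rangle_H,\qquad Z_j=(\tau-1)a_{j-1}+E\langle w^j,\hat w^{j-1}\rangle_H.
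$$

Expanding $w^{j+1}=w^j+\xi^j$ and $y^{j+1}=m^j+\xi^j$ gives

$$
W_{j+1}-W_j=a_j-2p_j,\qquad U_{j+1}-U_j=-U_j/\tau+3a_j-2p_j,
$$

$$
Z_{j+1}=(\tau-1)a_j+p_j-E\|H\hat w^j\|^2\ge(\tau-1-\mu)a_j+p_j.
$$

Let $\bar v=\hat w^{j-1}+y^j/\tau$, the mean of $\hat w^j$ over $B^j$. Since $H_{kk}=1/d$,

$$
a_j=E\|\bar v\|_H^2+\frac{\tau-1}{\tau^2d}U_j,\qquad p_j=E\langle w^j,\bar v\rangle_H,\qquad Z_j=\tau E\langle\hat w^{j-1},\bar v\rangle_H.
$$

Using $\tau\bar v-w^j=(\tau-1)\hat w^{j-1}$, we get $\tau a_j-p_j=\frac{\tau-1}\tau(Z_j+U_j/d)$. With $\rho=1+\frac1{2(\tau-1)}$, it follows that

$$
Z_{j+1}-Z_j\ge-(2\rho+\mu)a_j+2\rho p_j+U_j/d.
$$

The hypothesis on $\tau$ and the inequality $\rho>1\ge\mu$ allow us to choose $c$ with $(\rho+\mu)/2<c<\min\{\rho,\tau/d\}$. Set $\Xi_j=Z_j+cU_j+(\rho-c)W_j$. The terms $p_j$ cancel, leaving

$$
\Xi_{j+1}-\Xi_j\ge(2c-\rho-\mu)a_j+(1/d-c/\tau)U_j .
$$

Both coefficients are positive.

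By its definition, $\Xi_j=O(W_j+U_j)$, with a constant independent of $j$. Moreover $W_j=O(a_j+U_j)$, because $w^j=\hat w^j+m^j$ lies in the range of $H$. Hence $\Xi_{j+1}\ge(1+c')\Xi_j$ for some $c'>0$. Since $\Xi_0=\tau\mu+\rho-c>0$, the sum $W_j+U_j$ grows exponentially.

Each entry of $\hat w^{j-1}$ is the corresponding entry of some $w^t$ with $t\le j$. Thus $U_j\le4\sum_{t\le j}W_t$, and therefore $\limsup W_j^{1/j}>1$.

**Part (b).** Let $0=t_0<t_1<\cdots$ be the refresh times. Their gaps $G_l$ are independent copies of a geometric variable $G$ with mean $\tau$. Conditionally on all refresh times, the mean of $\langle w^\circ,w^{t_r}\rangle$ is $-\prod_{l=1}^r(1-\mu G_l)$. For $0<z<1$, Jensen's inequality gives

$$
\sum_jz^jW_j\ge\sum_{r\ge0}\big(E[z^G(1-\mu G)^2]\big)^r.
$$

Now $E(1-\mu G)^2=1+\tau\mu\big(\mu(2\tau-1)-2\big)>1$. So the series diverges for some $z<1$, and $\limsup W_j^{1/j}>1$.

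**Part (c).** Let $b_j=E\langle w^\circ,\xi^j\rangle$. Since $L_{t,k}$ is independent of $\xi^t$, equation (4) gives $b_j=\mu-\mu\sum_{t<j}P(L\le j-t)b_t$. Therefore

$$
\sum_jb_jz^j=\frac{\mu}{1-z+\frac\mu T(z+\cdots+z^T)}.
$$

It suffices to find a zero of the denominator in the open unit disc.

Regard $\mu>0$ as a parameter. No zero satisfies $z^T=1$, so every zero satisfies

$$
\mu=r(z):=-\frac{T(1-z)^2}{z(1-z^T)}.
$$

For $z=e^{\mathrm i\omega}$ we have $r(z)=4T\sin^2(\omega/2)/(1-z^T)$, which is real only if $z^T=-1$. At such a point,
$$\frac{zr'(z)}{r(z)}=-\frac{1+z}{1-z}-\frac T2$$
has real part $-T/2$. A zero on the unit circle is therefore simple, and it moves inward as $\mu$ increases.

One such crossing occurs at $\mu=2T\sin^2(\pi/2T)<5/T$. No zero crosses outward, so the open disc contains a zero for every larger $\mu$.

**Finite $C$.** In (a) and (b), the second moments of $(1,\alpha^j,\hat w^{j-1})$ obey a finite linear recursion whose coefficients are continuous in $\gamma\ge0$. In (c), the same is true of the means of $(1,\alpha^j,\dots,\alpha^{j-T})$, where $\alpha^t=\alpha^0$ for $t<0$.

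The generating function of $W_j$, or of $b_j$ in case (c), is therefore rational. We have shown that at $\gamma=0$ it has a pole in the open unit disc. On a suitable small circle around that pole, the generating functions converge uniformly as $\gamma\to0$. By Cauchy's theorem, they also have a pole inside the circle for all small $\gamma>0$. Exponential growth thus persists for all large $C$. ∎

## Appendix C. Bounded Delays

### C.1 A Common Reduction

Set $\xi^t=0$ for $t<0$, and write $S[a,b]=\sum_{j=\max(a,0)}^bf_j$. Define the centered functions

$$
\chi_u(L)=\mathbf 1[L\ge u]-\theta\mathbf 1[L=u]-\lambda_u.
$$

By (4), $e^j=\bar e^j+\zeta^j$, where

$$
\bar e^j=\sum_{u=1}^T\lambda_u\xi^{j-u},\qquad \zeta^j_k=\sum_{u=1}^T\chi_u(L_{j-u,k})\,\xi_k^{j-u}. \tag{14}
$$

By Parseval's identity, every finitely supported sequence of vectors satisfies
$$\sum_j\Big\langle v^j,\sum_u\lambda_uv^{j-u}\Big\rangle\le\frac A2\sum_j\|v^j\|^2.$$
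Here $A\ge0$, because the cosine sum defining it has mean zero.

Apply this inequality to $(\xi^j)$ restricted to $[a-T,b]$. The terms with $a\le j\le b$ equal $\langle\xi^j,\bar e^j\rangle$. Since $\sum_u|\lambda_u|\le2T$, the other terms have total absolute value at most $2T\sum_{j=a-T}^{a-1}\|\xi^j\|^2$. Taking expectations gives

$$
\sum_{j=a}^bE\langle g^j,\bar e^j\rangle\le A\,S[a-T,b]+4T\,S[a-T,a-1]. \tag{15}
$$

**Proposition 3.** *Suppose Assumption 1 holds, $0\le\eta<1$, and for all $0\le a\le b$,*

$$
\sum_{j=a}^b\big[c_j+(\theta-1)(f_j-f_{j-1})\big]\le\eta\,S[a-T,b]+4T\,S[a-T,a-1]. \tag{16}
$$

*Then (8) holds.*

*Proof.* Sum the first relation of (9) over $[a,b]$, apply (16), and let $b\to\infty$. This gives

$$
(1-\eta)S[a,\infty]\le E\Delta_a+(\theta-1)f_{a-1}+5T\,S[a-T,a-1].
$$

For $a=0$, we get $S[0,\infty]\le T\Delta_0/(1-\eta)$.

Cauchy–Schwarz in each feature gives $E\|m^a\|^2\le2T\,S[a-T,a-1]$. By (10),

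$$
E\Delta_a\le2Nf_a+2T\,S[a-T,a-1]. \tag{17}
$$

Hence $(1-\eta)S[a,\infty]\le2Nf_a+8T\,S[a-T,a-1]$ for $a\ge1$. Sum this over $a\ge a_0+T$, and use that the tails $S[a,\infty]$ decrease in $a$. We obtain

$$
(J-T)\,S[a_0+J,\infty]\le\frac{2N+8T^2}{1-\eta}\,S[a_0,\infty].
$$

The tail therefore halves every $J$ steps. Finally, (17) gives $E\Delta_j\le2(N+T)S[j-T,\infty]$. ∎

### C.2 Proof of Theorem 3

Apply Lemma 1 with $\zeta=\zeta^j$. The first term on the right of (7) is handled by (15). We bound the other two.

**The quadratic term.** The delays $L_{t,k}$ of update $t$ are independent of each other. They are also independent of the earlier delays and of $\xi^0,\dots,\xi^t$ jointly. Distinct terms $\chi_u(L_{j-u,k})\xi_k^{j-u}$ in (14) are thus orthogonal, and

$$
\sum_{j=a}^bE\|\zeta^j\|_H^2\le2h\Big(\sum_uE\chi_u(L)^2\Big)S[a-T,b]. \tag{18}
$$

Bounding variances by second moments gives $\sum_uE\chi_u(L)^2\le EL-1+(\theta-1)^2$.

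**The linear term.** Condition on the indices $i(t)$ and the truncated delays $\min(L_{t,k},j-t)$ for all $t<j$. These determine $\tilde g^j$ and $\xi^0,\dots,\xi^{j-1}$. The conditional mean of $\zeta^j$ again has the form (14), with $\chi_u$ replaced by

$$
\chi_u'(L)=\lambda_u\Big(\frac{\mathbf 1[L\ge u]}{P(L\ge u)}-1\Big).
$$

These functions are centered and satisfy $\sum_uE\chi'_u(L)^2\le V$. So (18) applies to the conditional mean, with $V$ in place of the sum. We now use (9), the bound $F(\hat w^{j-1},\alpha^j)\le F_{j-1}$, the fact that $\zeta^0=0$, and Cauchy–Schwarz. They give

$$
\sum_{j=a}^bE\langle\tilde g^j,\zeta^j\rangle\le2\sqrt{hV}\,S[a-T,b].
$$

The three bounds add up to (16), so Proposition 3 gives (8).

**The law $\nu_T$.** We have $P(L\ge u)=\binom{T+1-u}6/\binom T6$ and $P(L=u)=\binom{T-u}5/\binom T6$. Choose $\theta=(T-1)/4$. Then $-\lambda_u=q(T-u)/\binom T6$, where

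$$
q(r)=(\theta-1)\binom r5-\binom r6\quad(r\ge0),\qquad q(r)=0\quad(r<0).
$$

For $0\le r\le T-2$,

$$
q(r+2)-2q(r+1)+q(r)=\binom r3\frac{T-2-r}4\ge0.
$$

Also $q(T)=\frac12\binom T6$. Hence the sequence $\frac12,-\lambda_1,-\lambda_2,\dots$ is convex and eventually zero. Such a sequence is a nonnegative combination of triangular sequences, whose cosine sums are nonnegative Fejér kernels. Thus $\frac12-2\sum_u\lambda_u\cos u\omega\ge0$, which means $A\le\frac12$.

The sequence is also nonnegative, so $|\lambda_u|\le(\theta-1)P(L=u)$. Consequently,

$$
V\le\frac{T^2}{16\binom T6}\sum_{r=5}^{T-1}\frac6{r+1}\binom r5\le\frac{T^2}{16\binom T6}\cdot\frac65\binom{T-1}5=0.45\,T.
$$

Finally, $EL-1=(T-6)/7\le\theta-1$, so the last term in the condition is at most $h\theta\le hT/4$. When $Th\le1/10$, the total is at most $0.5+2\sqrt{0.045}+0.025<0.95$. ∎

### C.3 Proof of Theorem 4

Keep $\theta=(T-1)/4$, so that $A\le\frac12$ and $\sum_u|\chi_u(L)|\le3T$. Now $\zeta^j=\sum_u\Lambda_u\xi^{j-u}$, where $\Lambda_u$ is the diagonal matrix with entries $\chi_u(L_k)$. Put

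$$
K(\omega)=\sum_{u=1}^Te^{\mathrm iu\omega}H^{1/2}\Lambda_uH^{1/2},\qquad \sigma=3T\sqrt{2h\log\big(2(n+7T)/\varepsilon\big)}.
$$

The hypothesis gives $\sigma\le3/40$.

We use the following inequality of Pinelis (1994). If the $Y_k$ are independent centered vectors in a Hilbert space with $\|Y_k\|\le b_k$, then

$$
P\Big(\Big\|\sum_kY_k\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_kb_k^2}\Big).
$$

We apply it to two kinds of sums over the features.

- For each $i$, take the stacked vector $(H^{1/2}\Lambda_ux_i/\|x_i\|)_{u=1}^T$. Here $b_k=3T\sqrt{H_{kk}}\,|x_{ik}|/\|x_i\|$.
- For each of $7T$ equally spaced frequencies, take $K(\omega)$ with the Frobenius norm. Here $b_k=3TH_{kk}$.

In both cases $\sum_kb_k^2\le9T^2h$. With probability at least $1-\varepsilon$, all $n+7T$ norms are therefore at most $\sigma$.

Bernstein's inequality for trigonometric polynomials gives $\sup\|K'\|_F\le T\sup\|K\|_F$. Every frequency is within $\pi/(7T)$ of the grid. On the event above, we conclude that

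$$
\sum_u\|\Lambda_ux_i\|_H^2\le\sigma^2\|x_i\|^2\quad\text{for all }i,\qquad \sup_\omega\|K(\omega)\|_F\le\frac{\sigma}{1-\pi/7}\le2\sigma. \tag{19}
$$

This event does not depend on the losses or on the starting point. Fix delays for which it holds.

Split $\xi^t=g^t+(\xi^t-g^t)$, with $g^t=0$ for $t<0$. The last inequality of (9) shows that $g^t=H^{1/2}v^t$ for some $v^t$ with $\|v^t\|^2\le2F_t$. Parseval's identity and (19) then give

$$
\sum_{j=a}^bE\Big\|\sum_u\Lambda_ug^{j-u}\Big\|_H^2\le8\sigma^2S[a-T,b].
$$

The vectors $\xi^t-g^t$ are martingale differences, and each $\xi^t$ is a multiple of an instance. So (19) also gives

$$
\sum_{j=a}^bE\Big\|\sum_u\Lambda_u(\xi^{j-u}-g^{j-u})\Big\|_H^2\le\sum_{j=a}^b\sum_uE\|\Lambda_u\xi^{j-u}\|_H^2\le2\sigma^2S[a-T,b].
$$

By the triangle inequality, $\sum_{j=a}^bE\|\zeta^j\|_H^2\le18\sigma^2S[a-T,b]$. Then (9) and Cauchy–Schwarz yield

$$
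\sum_{j=a}^bE\langle g^j,\zeta^j\rangle\le6\sigma\,S[a-T,b].
$$

Apply Lemma 1 with $\zeta=0$, and combine this bound with (15). We obtain (16) with $\eta=0.95$, because $A+6\sigma\le0.95$. Proposition 3 completes the proof. ∎
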